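\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\val}{{\rm val}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\sf Geometric Convergence of Semidefinite Relaxations for Bilevel Polynomial Programs with Uncertain Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the speed of the Chuong--Jeyakumar hierarchy of semidefinite relaxations for bilevel polynomial programs with box uncertainty in their linear constraints. The best general estimate of its error at degree $k$ is $O(\log^4k/k^2)$. We prove that the same hierarchy, under the same hypotheses, has error at most $e^{-ck}$ for almost every objective and for every strongly convex objective. Bisection on its one parameter gives this rate for every coercive objective, and the associated sum of squares certificate of robust global optimality, with tolerance $\epsilon$, can always be taken of degree $O(\log(1/\epsilon))$. Both orders are optimal, already on an open set of strongly convex quadratic objectives in two variables. A homogenized variant covers arbitrary spectrahedral uncertainty and needs no Slater, closed cone or coercivity assumption.

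\medskip
{\bf Key words.} Robust bilevel optimization, sums of squares, Lasserre hierarchy, convergence rates, degree bounds.
\end{abstract}

\section{Introduction}

A bilevel program models a leader who makes a decision $x$ and a follower who replies with an optimal solution $y$ of a second problem \cite{Bard}. If the constraint data are only known to lie in given sets, the robust approach imposes the constraints for all data in those sets. For a polynomial objective $f$ and linear constraints, this leads to the problem
\begin{equation}\label{RP}\tag{RP}
\begin{split}
\min_{(x,y)\in\R^m\times\R^n}\ & f(x,y)\\
\mbox{subject to }\ &\tilde a_i^\top x+\tilde b_i^\top y\le\tilde c_i\quad\forall(\tilde a_i,\tilde b_i,\tilde c_i)\in\widetilde U_i,\ i=1,\ldots,l,\\
&y\in\mathop{\rm argmin}_{z\in\R^n}\{d_0^\top z\mid c_j^\top x+\hat a_j^\top z\le\hat b_j\ \ \forall(\hat a_j,\hat b_j)\in\widehat U_j,\ j=1,\ldots,q\}.
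\end{split}
\end{equation}
We write $S$ for its feasible set and $f^*$ for its optimal value. Its minimizers are called {\it global robust solutions}.

\medskip
Chuong and Jeyakumar \cite{CJ} studied \eqref{RP} under box uncertainty, assuming that $f$ is coercive and that the lower level satisfies a Slater condition. They replaced the follower by multipliers, added a constraint $f\le\kappa$ with $\kappa\ge f^*$, and applied Putinar's theorem. This gave a sum of squares characterization of global robust solutions \cite[Theorem~3.4]{CJ} and semidefinite programs $({\rm D}_k)$ whose values converge to $f^*$ \cite[Theorem~4.1]{CJ}. Neither theorem bounds the degrees. Asymptotic convergence for related bilevel and equilibrium models is proved in \cite{JLLP,CYELL1,CYELL2}.

\medskip
Rates for $({\rm D}_k)$ follow from effective versions of Putinar's theorem. After the polynomial bounds of Baldi and Mourrain \cite{BM}, the optimal general result was announced by Blomenhofer et al.\ \cite{BGH} and proved by Zhao and Gan \cite{ZG}: degree $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ suffices for error $\epsilon$, so the error at degree $k$ is $O(\log^4k/k^2)$. The rate $O(k^{-4})$ of \cite{BGH} and the finite convergence theorem of Nie \cite{Nie} require linearly independent active constraints. They do not apply to $({\rm D}_k)$, whose duality gap inequality is active at every feasible point. Another approach is to split a bilevel feasible set into pieces and relax each piece \cite{NYZ}; see also \cite{NZ}. The number of pieces can be exponential.

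\medskip
Our contributions are as follows. The first three concern the certificate and the relaxations of \cite{CJ} with no added variables or constraints.

\begin{itemize}
\item{\bf Certificates of logarithmic degree.} Every global robust solution has a certificate of degree $O(\log(1/\epsilon))$ (Theorem~\ref{char}). With one extra factor in the certificate, the Slater condition can be dropped.

\item{\bf Geometric convergence of the relaxations.} Up to a constant factor in the degree and an exponentially small error, $({\rm D}_k)$ is as strong as relaxing every polyhedral piece of $S$ separately (Theorem~\ref{compare}). Hence, for any fixed $\kappa\ge f^*$, its error is at most $e^{-ck}$ for almost every objective and for all strongly convex or SOS-convex ones (Theorem~\ref{main}). Bisection on $\kappa$ gives this rate for every coercive objective (Corollary~\ref{bisect}).

\item{\bf Matching lower bounds.} On an open set of strongly convex quadratic objectives the error is at least $e^{-Ck}$ (Example~\ref{sharp}). Thus both orders above are optimal, and finite convergence of $({\rm D}_k)$ is not generic in the objective. If $\kappa>f^*$ is kept fixed, some objectives have error at least $ck^{-4}$ (Example~\ref{slow}).

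\item{\bf Spectrahedral uncertainty \& no regularity.} A homogenized certificate of logarithmic degree characterizes global robust solutions for all polynomials $f$ and all spectrahedral uncertainty sets. The resulting bounds always converge to $f^*$, and do so geometrically if $f^*$ is attained (Theorem~\ref{general}).
\end{itemize}

The main tool is Theorem~\ref{null}: a polynomial that vanishes on the feasible set has Putinar certificates of logarithmic degree. Its first step, the removal of products from a Krivine--Stengle identity by rational approximation in the manner of Newman \cite{Newman}, is due to Zhao and Gan \cite[Section~5]{ZG}. We add a passage to high powers, which produces the logarithmic bound. We then show that the polyhedral structure of $S$ is encoded by vanishing polynomials. All our constants depend on the instance, and we do not estimate them in terms of the dimension.

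\medskip
Section~2 contains the algebraic results. Section~3 treats certificates under box uncertainty, and Section~4 treats optimal values. The Appendix deals with spectrahedral uncertainty.

\section{Polynomials Vanishing on a Semialgebraic Set}

We begin with notation. Fix $g_1,\ldots,g_r,h_1,\ldots,h_{r'}\in\R[w]$ with $r\ge1$. Let $K:=\{w\mid g_i(w)\ge0,\ h_j(w)=0\ \forall i,j\}$, and let $I(K)$ be the ideal of polynomials that vanish on $K$. We abbreviate ``sum of squares'' to SOS. Let $Q_k$ be the cone of all polynomials
$$\sigma_0+\sum_i\sigma_ig_i+\sum_j\xi_jh_j\qquad(\sigma_i\mbox{ SOS},\ \xi_j\in\R[w])$$
in which every summand has degree at most $k$. The quadratic module $Q:=\bigcup_kQ_k$ is {\it archimedean} if it contains a polynomial $p$ for which $\{p\ge0\}$ is compact. We write $p_k\in Q_{O(k)}$ if there is a constant $C$ such that $p_k\in Q_{Ck}$ for all large $k$. The sum of the absolute values of the coefficients of $P$ is $\|P\|_1$.

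\begin{Lemma}\label{classical}{\rm (Classical representations; see \cite{Mbook,Putinar,Stengle74})}

{\rm (i) (Krivine--Stengle)} If $p\in I(K)$, then $-p^{2a}=\sum_{I\subset\{1,\ldots,r\}}\sigma_I\prod_{i\in I}g_i+h$ for some integer $a\ge1$, some SOS polynomials $\sigma_I$ and some $h$ in the ideal $(h_1,\ldots,h_{r'})$.

{\rm (ii) (Putinar)} If $Q$ is archimedean, it contains every polynomial that is positive on $K$.

{\rm (iii) (Markov--Luk\'acs)} A polynomial in $\R[t]$ of degree $k$ that is nonnegative on $[0,1]$ equals $\sigma_0+\sigma_1t+\sigma_2(1-t)$, with SOS $\sigma_i$ and summands of degree at most $k+1$. If it is nonnegative on $\R$, it is SOS.
\end{Lemma}

We use two elementary facts. First, if $v$ is SOS, $\eta>0$ and $J\in\N$, then
\begin{equation}\label{power}
\eta^J-v^J=(\eta-v)\sum_{i=0}^{J-1}\eta^iv^{J-1-i},
\end{equation}
and the sum is SOS. Second, let $v=(v_1,\ldots,v_e)$ be fixed polynomials with $1-v_i^2\in Q$. Then, uniformly over polynomials $P$ of degree at most $k$,
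\begin{equation}\label{dom}
\|P\|_1\pm P(v)\in Q_{O(k)}.
\end{equation}
Indeed, for $|\beta|\le k$, telescoping writes $1-v^{2\beta}$ as a sum of squares of monomials in $v$ times the $1-v_i^2$, and $2(1\pm v^\beta)=(1\pm v^\beta)^2+1-v^{2\beta}$.

\medskip
The next lemma is a polynomial version of the product removal in \cite[Section~5]{ZG}. We include a short proof.

\begin{Lemma}\label{products}{\bf (Removing products of constraints)} Suppose that $1-g_i^2\in Q$ for all $i$. There are an integer $b\ge1$ and polynomials $H_k$ of degree $O(k)$ such that $H_k-1$ is SOS,
$$2^{bk^2}-H_k\in Q_{O(k)},\quad\mbox{and}\quad H_k\prod_{i\in I}(g_i+2^{-k})\in Q_{O(k)}\ \mbox{ for all }I\subset\{1,\ldots,r\}.$$
\end{Lemma}
{\bf Proof.} Put $\delta:=2^{-k}$ and
$$P(t):=\prod_{i=0}^k(1+4^it^2),\quad R(t):=P(t)\sum_{i=0}^k\frac{2^i}{1+4^it^2},\quad u(t):=(t+\delta)\frac{R(t)}{P(t)}.$$
We claim that $\frac14\le u\le8$ on $[0,1]$. Let $\tau:=\max\{t,\delta\}$, so that $\tau\le t+\delta\le2\tau$. The terms of the sum with $2^i\le1/\tau$ total at most $2/\tau$. The other terms occur only if $\tau=t$. Each is at most $2^{-i}/t^2$, so they too total at most $2/\tau$. The term with $1/(2\tau)<2^i\le1/\tau$ is at least $1/(4\tau)$. This proves the claim.

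Putinar's theorem on the cube $[\frac14,8]^r$ gives identities
$$\prod_{i\in I}U_i=\sigma_{I,0}(U)+\sum_{i=1}^r\sigma_{I,i}(U)\,(U_i-\tfrac14)(8-U_i),$$
with SOS $\sigma_{I,i}$ and summands of degree at most $2d$, where $d\ge1$ depends only on $r$. Substitute $U_i=u(g_i)$ and multiply by $\prod_{i=1}^rP(g_i)^{2d}$. The polynomial $P^2(u-\frac14)(8-u)$ has degree $O(k)$ and is nonnegative on $[0,1]$. Since $g_i,1-g_i\in Q$, its value at $g_i$ lies in $Q_{O(k)}$ by Lemma~\ref{classical}(iii). The remaining factors on the right are SOS polynomials of degree $O(k)$. Multiplying further by the SOS polynomial $\prod_{i\in I}P(g_i)\prod_{i\notin I}R(g_i)$, we obtain
$$H_k\prod_{i\in I}(g_i+\delta)\in Q_{O(k)},\qquad H_k:=\prod_{i=1}^rP(g_i)^{2d}R(g_i).$$
Both $P$ and $R$ are even, with nonnegative coefficients and constant term at least $1$. So $H_k-1$ is SOS. Finally, $\|P\|_1=P(1)\le2^{(k+1)^2}$ and $\|R\|_1\le2P(1)$, and \eqref{dom} gives the remaining assertion. $\hfill\Box$

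\begin{Theorem}\label{null}{\bf (Logarithmic degree for vanishing polynomials)} If $Q$ is archimedean and $p\in I(K)$, then $2^{-k}\pm p\in Q_{O(k)}$.
\end{Theorem}
{\bf Proof.} [{\bf A certificate with a denominator}] Scaling the $g_i$ by positive constants does not change $Q_k$, so we may assume that $1-g_i^2\in Q$. Take the identity of Lemma~\ref{classical}(i) and put $\delta:=2^{-k}$. Then
$$\sum_I\sigma_I\prod_{i\in I}(g_i+\delta)+h=-p^{2a}+\sum_{i=1}^r\delta^ie_i$$
for polynomials $e_i$ that do not depend on $k$. Choose $B>0$ with $B-e_i\in Q$ for all $i$, and put $\eta:=rB\delta$. We have
$$\eta-p^{2a}=\sum_I\sigma_I\prod_{i\in I}(g_i+\delta)+h+\sum_{i=1}^r\delta^i(B-e_i)+B\sum_{i=1}^r(\delta-\delta^i).$$
By Lemma~\ref{products}, $H_k(\eta-p^{2a})\in Q_{O(k)}$.

\noindent[{\bf Passing to a high power}] Let $J:=2bk$. By \eqref{power}, $H_k(\eta^J-p^{2aJ})\in Q_{O(k)}$. Therefore
$$2^{bk^2}\eta^J-p^{2aJ}=H_k(\eta^J-p^{2aJ})+(2^{bk^2}-H_k)\eta^J+(H_k-1)p^{2aJ}\in Q_{O(k)}.$$
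The left side is $\tau^E-p^E$, where $E:=2aJ$ and $\tau:=(rB2^{-k/2})^{1/(2a)}$.

\noindent[{\bf Taking the root}] By convexity, $z^E-1-E(z-1)$ is nonnegative on $\R$, hence SOS. Substituting $z=\mp p/\tau$ in
$$E(1-z)=(1-z^E)+\big(z^E-1-E(z-1)\big)$$
gives $\tau\pm p\in Q_{O(k)}$. Since $\tau$ decays geometrically, replacing $k$ by a fixed multiple of $k$ completes the proof. $\hfill\Box$

\begin{Lemma}\label{denom}{\bf (Removing a positive denominator)} Let $Q$ be archimedean, let $\sigma$ be SOS and positive on $K$, let $f\in\R[w]$, and let $(t_k)$ be a bounded real sequence. If $\sigma(f-t_k)+A2^{-k}\in Q_{O(k)}$ for some $A>0$, then $f-t_k+A'2^{-k}\in Q_{O(k)}$ for some $A'>0$.
\end{Lemma}
{\bf Proof.} We may assume that $0<\sigma<1$ on $K$. Choose $A_1>0$ with $A_1\sigma-A\in Q$, and put $p_k:=f-t_k+A_12^{-k}$. Then $\sigma p_k\in Q_{O(k)}$. Let $v:=1-\sigma$, and choose $\theta\in(0,1)$ with $\theta-v^2\in Q$. The $p_k$ are convex combinations of two fixed polynomials, so there are $B>0$ and $k_0$ with $B+vp_k\in Q_{k_0}$ for all $k$. For $J\in\N$,
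$$p_k+B\theta^J=(1+v+\cdots+v^{2J})\,\sigma p_k+v^{2J}(B+vp_k)+B(\theta^J-v^{2J}).$$
The first factor on the right is SOS by Lemma~\ref{classical}(iii). Take $J=O(k)$ with $\theta^J\le2^{-k}$, and apply \eqref{power} to the last term. $\hfill\Box$

\section{Optimality Certificates \& Box Data Uncertainty}

We recall the setting of \cite[Section~3]{CJ}. The sets $\widetilde U_i$ are boxes, and $\widehat U_j=\{(a_j(u),b_j(u))\mid u\in V\}$, where
$$a_j(u):=a_j^0+\sum_{i=1}^su^ia_j^i,\quad b_j(u):=b_j^0+\sum_{i=1}^su^ib_j^i,\quad V:=\prod_{i=1}^s[-\gamma_i,\gamma_i],\quad\gamma_i>0.$$
The {\it lower-level Slater condition} (LSC) asks that every $x$ admit some $z$ with $c_j^\top x+a_j(u)^\top z<b_j(u)$ for all $u\in V$ and all $j$.

Put $w:=(x,y)$. Write the linear constraints of both levels, taken at the vertices of the boxes, as $\ell_i(w)\ge0$. Let $F$ be the polyhedron they define. For multipliers $\mu=(\mu_0,(\mu_j),(\mu_j^i))\in\R^{1+q+qs}$, set
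\begin{align*}
\Gamma(w,\mu)&:=-\mu_0d_0^\top y-\sum_{j=1}^q\Big(\mu_jb_j^0-\mu_jc_j^\top x+\sum_{i=1}^s\mu_j^ib_j^i\Big),\\
\Lambda(\mu)&:=\mu_0d_0+\sum_{j=1}^q\Big(\mu_ja_j^0+\sum_{i=1}^s\mu_j^ia_j^i\Big).
\end{align*}
For $\kappa\in\R$, let $Q_k(\kappa)$, $Q(\kappa)$ and $K(\kappa)$ be the objects of Section~2 for the inequality generators
\begin{equation}\label{gens}
\ell_i,\qquad\mu_0,\qquad\mu_j,\qquad(\gamma_i\mu_j)^2-(\mu_j^i)^2,\qquad\Gamma,\qquad\kappa-f,
\end{equation}
and the equations $\Lambda(\mu)=0$ and $1-\|\mu\|^2=0$. If $f$ is coercive, then $Q(\kappa)$ is archimedean, since it contains $\kappa-f+1-\|\mu\|^2$. The relaxation of \cite{CJ} is the semidefinite program
\begin{equation}\tag{${\rm D}_k$}
\val_k(\kappa):=\sup\{t\mid f-t\in Q_k(\kappa)\}.
\end{equation}

Introduce the polyhedral cone
$$M:=\{\mu\mid\Lambda(\mu)=0,\ \mu_0\ge0,\ \gamma_i\mu_j\pm\mu_j^i\ge0\ \forall i,j\}.$$
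Then $K(\kappa)=\{(w,\mu)\in F\times M\mid\Gamma(w,\mu)\ge0,\ \|\mu\|=1,\ f(w)\le\kappa\}$. By linear programming duality \cite[Corollary~3.2]{CJ},
\begin{equation}\label{dual}
w\in S\iff w\in F\mbox{ and }\Gamma(w,\mu)\ge0\mbox{ for some }\mu\in M\mbox{ with }\mu_0>0.
\end{equation}
In particular, $\val_k(\kappa)\le f^*$ if $f^*$ is attained and $\kappa\ge f^*$. For $\mu\in M$ we may write $\mu_j^i=\mu_ju_j^i$ with $u_j\in V$, and then $\Gamma=-\sum_j\mu_j\big(b_j(u_j)-c_j^\top x-a_j(u_j)^\top y\big)$. Hence
\begin{equation}\label{weak}
\Gamma\le0\quad\mbox{on }F\times M.
\end{equation}
If $\mu_0=0$, then $\Gamma$ does not depend on $y$, so $y$ can be replaced by a Slater point. Thus, as in \cite{CJ},
\begin{equation}\label{slater}
\mbox{under (LSC),}\quad\mu\in M\setminus\{0\}\mbox{ and }\Gamma(w,\mu)\ge0\quad\mbox{imply}\quad\mu_0>0.
\end{equation}

Statement (iii) below is the certificate of \cite[Theorem~3.4]{CJ}, for the smallest $\kappa$ allowed there, together with a degree bound.

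\begin{Theorem}\label{char}{\bf (Characterization with logarithmic degree)} Let $f$ be coercive, let $\bar w\in S$, and put $\kappa:=f(\bar w)$. The following are equivalent:

{\rm (i)} $\bar w$ is a global robust solution;

{\rm (ii)} for some $C$ and all $\epsilon\in(0,\frac12]$, $\ \mu_0(f-f(\bar w))+\epsilon\in Q_{C\log(1/\epsilon)}(\kappa)$.

\noindent Under {\rm (LSC)}, they are also equivalent to

{\rm (iii)} for some $C$ and all $\epsilon\in(0,\frac12]$, $\ f-f(\bar w)+\epsilon\in Q_{C\log(1/\epsilon)}(\kappa)$.
\end{Theorem}
{\bf Proof.} [$\Longrightarrow$] Assume (i). If $(w,\mu)\in K(\kappa)$ and $\mu_0>0$, then $w\in S$ by \eqref{dual}, so $f(w)=\kappa$. Thus $\mu_0(f-\kappa)$ vanishes on $K(\kappa)$. Under (LSC), so does $f-\kappa$, by \eqref{slater}. Theorem~\ref{null} gives (ii) and (iii).

[$\Longleftarrow$] Suppose that $w\in S$ and $f(w)<\kappa$. By \eqref{dual}, $(w,\mu)\in K(\kappa)$ for some $\mu$ with $\mu_0>0$. For small $\epsilon$, the polynomials in (ii) and (iii) are negative at this point, so they are not in $Q(\kappa)$. $\hfill\Box$

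\medskip
If products of the $r$ constraints \eqref{gens} were allowed, Lemma~\ref{classical}(i) would give a degree independent of $\epsilon$. That is a different relaxation, with up to $2^r$ SOS multipliers. The next example shows that the logarithm is necessary for $({\rm D}_k)$. Its sign pattern $\chi$ comes from the Jacobi--Prestel example of a non-archimedean quadratic module \cite{JP}, and rapidly growing moments are a classical device for constructing positive functionals \cite{Fr}.

\begin{Example}\label{sharp}{\bf (Optimality of the logarithmic degree)} Let $m=n=1$. The leader has the constraint $x\ge0$. The follower minimizes $z$ subject to $x-z\le0$ and $-x-z\le1+u$ for all $u\in[-1,1]$. Then (LSC) holds and $S=\{(x,x)\mid x\ge0\}$. Let $f$ be any coercive polynomial with $\partial_yf(0,0)<0$ for which the origin is a global robust solution. This includes $(x+2)^2+(y-1)^2$ and all nearby quadratics. We prove that there is $\theta\in(0,1)$ such that
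\begin{equation}\label{lower}
\val_k(\kappa)\le f^*-\theta^k\qquad\mbox{for all }k\ge1\mbox{ and all }\kappa\ge f^*-\theta^k.
\end{equation}

\noindent[{\bf A substitution}] The $\ell_i$ are $x$, $y-x$, $y+x$ and $y+x+2$. With $\mu=(\mu_0,\mu_1,\mu_2,\mu_1^1,\mu_2^1)$,
$$\Lambda=\mu_0-\mu_1-\mu_2,\qquad\Gamma=-\mu_0y+(\mu_1-\mu_2)x-\mu_2-\mu_2^1.$$
In new variables $Z=(X,Y)$, take the orthogonal vectors $\bar\mu:=(1,1,0,0,0)/\sqrt2$ and $v:=X(\frac12,-\frac12,1,0,Y-1)$, and substitute
$$\mu:=\frac{(1-\|v\|^2)\bar\mu+2v}{1+\|v\|^2},\qquad x:=0,\qquad y:=-\frac{\mu_2+\mu_2^1}{\mu_0}.$$
Then $\Lambda=\Gamma=0$ and $\|\mu\|=1$. Call a rational function a {\it unit} if it is defined and positive at $Z=0$. Up to unit factors, $\mu_2$ becomes $X$, both $y$ and $f^*-f$ become $-XY$, and $\mu_2^2-(\mu_2^1)^2$ becomes $X^2Y$. The other generators, apart from $\kappa-f$, become units or zero.

For an exponent $e\in\mathbb Z_+^2$, let $\chi(e):=-1$ if both entries are odd and $\chi(e):=1$ otherwise. Each nonzero function just listed has the form $\chi(e)Z^eU$ with $U$ a unit.

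Suppose that $f-t\in Q_k(\kappa)$ with $t,\kappa\ge f^*-\epsilon$ and $\epsilon>0$. Let $\zeta$ be the multiplier of $\kappa-f$, and let $g_i$ denote the other generators. Absorbing SOS terms into $\sigma_0$, we get, modulo the equations,
$$0=\sigma_0+\sum_i\sigma_ig_i+(1+\zeta)(f^*-f-\epsilon).$$
Substitute, and multiply by $D^{2k}$, where $D$ is a common denominator of $\mu$ and $y$ with $D(0)>0$. This gives
\begin{equation}\label{cleared}
0=\sum_i\tau_iG_i+\tau\,(G-\epsilon G'),\qquad G:=D^{2\deg f}(f^*-f),\quad G':=D^{2\deg f}.
\end{equation}
Here $\tau_i$ and $\tau\ne0$ are SOS polynomials of degree $O(k)$. The polynomials $G_i,G,G'$ do not depend on $k$ and have the form $\chi(e)Z^eU$, with $U$ a polynomial and $U(0)>0$. We have $e=(1,1)$ for $G$ and $e=0$ for $G'$.

\noindent[{\bf A separating functional}] For $\delta\in(0,1)$, put $m(\beta):=\delta^{\beta_1+\beta_2}16^{\|\beta\|^2}$, and define a linear functional by $L(Z^\beta):=\chi(\beta)m(\beta)$. For $\phi=\sum\phi_\beta Z^\beta$, put $N_e(\phi):=\sum\phi_\beta^2\,m(2\beta+e)$. Note that $\chi(2\beta+e)=\chi(e)$ and
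$$m(\beta+\beta'+e)=16^{-\|\beta-\beta'\|^2}\sqrt{m(2\beta+e)\,m(2\beta'+e)},\qquad\sum_{\nu\in\mathbb Z^2\setminus\{0\}}16^{-\|\nu\|^2}<\tfrac12.$$
By diagonal dominance, $\frac12N_e(\phi)\le L(\chi(e)Z^e\phi^2)\le\frac32N_e(\phi)$ for every $e$. If $\deg\phi=O(k)$ and $e,e'$ range over a fixed finite set, then
$$\delta^{e_1'+e_2'}N_e(\phi)\le N_{e+e'}(\phi)\le C_1^k\,\delta^{e_1'+e_2'}N_e(\phi)$$
for a constant $C_1$. Take $\delta:=C_2^{-k}$ with $C_2$ large enough. The constant term of $U$ then dominates, and each of the polynomials $G_i,G,G'$ satisfies
$$\tfrac14U(0)N_e(\phi)\le L(\chi(e)Z^eU\phi^2)\le2U(0)N_e(\phi).$$
Write $\tau=\sum\phi^2$ and apply $L$ to \eqref{cleared}. We get $0\ge(c_3\delta^2-C_3\epsilon)\sum N_0(\phi)$ with positive constants $c_3,C_3$. Since $\tau\ne0$, it follows that $\epsilon\ge(c_3/C_3)C_2^{-2k}$. This proves \eqref{lower} for small $\theta$.
\end{Example}

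\section{Global Optimal Values at a Geometric Rate}

Throughout this section we make the assumptions of \cite[Theorem~4.1]{CJ}:
\begin{equation}\label{H}\tag{H}
f\mbox{ is coercive,}\qquad S\ne\emptyset,\qquad\mbox{(LSC) holds.}
\end{equation}
Choose finitely many unit vectors $\lambda^\alpha$ that generate the cone $M$, and put
$$\Gamma_\alpha(w):=\Gamma(w,\lambda^\alpha),\qquad P_\alpha:=\{w\in F\mid\Gamma_\alpha(w)\ge0\}.$$
By \eqref{weak}, $\Gamma_\alpha=0$ on $P_\alpha$. Let $\psi_\alpha(\mu)$ be the product of those linear forms among $\mu_0$ and $\gamma_i\mu_j\pm\mu_j^i$ that are positive at $\lambda^\alpha$. It is classical that $S$ is a union of faces of $F$ \cite{Bard}. The next lemma shows that the polynomials $\psi_\alpha$ select these faces.

\begin{Lemma}\label{pieces}{\bf (Selecting the polyhedral pieces)} For every $\kappa$, the polynomial $\sum_\alpha\psi_\alpha^2$ is positive on $K(\kappa)$. If $p\in\R[w]$ vanishes on $P_\alpha$, then $\psi_\alpha p\in I(K(\kappa))$. Moreover, $S=\bigcup_\alpha P_\alpha$.
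\end{Lemma}
{\bf Proof.} Let $(w,\mu)\in K(\kappa)$, and write $\mu=\sum\theta_\alpha\lambda^\alpha$ with $\theta_\alpha\ge0$. Some $\theta_\alpha$ is positive, and then $\psi_\alpha(\mu)>0$.

Now let $\alpha$ be any index with $\psi_\alpha(\mu)\ne0$. Then $\mu-\theta\lambda^\alpha\in M$ for small $\theta>0$, and
$$0\le\Gamma(w,\mu)=\theta\,\Gamma_\alpha(w)+\Gamma(w,\mu-\theta\lambda^\alpha).$$
Both terms on the right are nonpositive by \eqref{weak}, so $w\in P_\alpha$. This proves the second assertion. As $\kappa$ is arbitrary, \eqref{dual} also gives $S\subset\bigcup P_\alpha$. The reverse inclusion follows from \eqref{slater} and \eqref{dual}. $\hfill\Box$

\medskip
In particular, $f^*$ is attained. Let $Q^\alpha\subset\R[w]$ be the archimedean quadratic module generated by the $\ell_i$, $\Gamma_\alpha$ and $\kappa-f$. Relaxing every piece separately gives the bound
$$\rho_k(\kappa):=\min_\alpha\ \sup\{t\mid f-t\in Q^\alpha_k\}.$$

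\begin{Theorem}\label{compare}{\bf (Comparison with the relaxations of the pieces)} Assume \eqref{H}, and let $\kappa>f^*$. There is a constant $C$ such that, for all large $k$,
$$\val_k(\kappa)\le\rho_k(\kappa)\le\val_{Ck}(\kappa)+C2^{-k}.$$
\end{Theorem}
{\bf Proof.} The substitution $\mu=\lambda^\alpha$ maps $Q_k(\kappa)$ into $Q_k^\alpha$, which gives the first inequality.

The numbers $\rho_k(\kappa)$ are nondecreasing and at most $f^*$. By Putinar's theorem they are finite for large $k$. For such $k$, the numbers $t_k:=\rho_k(\kappa)-2^{-k}$ are bounded, and $f-t_k\in Q_k^\alpha$ for all $\alpha$. We claim that for each $\alpha$ there is a constant $A>0$ with
\begin{equation}\label{local}
\psi_\alpha^2(f-t_k)+A2^{-k}\in Q_{O(k)}(\kappa).
\end{equation}
Summing over $\alpha$ and applying Lemma~\ref{denom} with $\sigma=\sum\psi_\alpha^2$ then gives the second inequality.

\noindent[{\bf Pieces without a minimizer}] If $f>f^*$ on $P_\alpha$, Putinar's theorem gives a fixed identity $f-f^*=p+\sigma'\Gamma_\alpha$ with $p\in Q(\kappa)$. By Lemma~\ref{pieces}, $\psi_\alpha^2\sigma'\Gamma_\alpha\in I(K(\kappa))$. Since $t_k\le f^*$, Theorem~\ref{null} gives \eqref{local}.

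\noindent[{\bf Pieces with a minimizer}] Let $\pi$ be the orthogonal projection onto the affine hull $\mathcal A$ of $P_\alpha$. Let $p_1,\ldots,p_e$ consist of the constant $1$ and those generators of $Q^\alpha$ that do not vanish identically on $\mathcal A$. This excludes $\Gamma_\alpha$, so every $p_i$ lies in $Q(\kappa)$. Composing a certificate for $f-t_k\in Q_k^\alpha$ with $\pi$ gives
\begin{equation}\label{proj}
f\circ\pi-t_k=\sum_{i=1}^e\sigma_{i,k}\cdot(p_i\circ\pi),
\end{equation}
where $\sigma_{i,k}=\sigma_{i,k}\circ\pi$ is SOS of degree at most $k$.

Because $\kappa>f^*$, all $p_i$ are positive at relative interior points of $P_\alpha$ near a minimizer. Choose affine coordinates $z$ on $\mathcal A$ such that all $p_i$ are positive on the cube $[-1,1]^{\dim\mathcal A}$. By \eqref{proj}, the $\sigma_{i,k}$ are bounded on this cube, uniformly in $k$. Expansion in products of Chebyshev polynomials shows that their coefficient norms in $z$ grow at most exponentially in $k$. Apply \eqref{dom}, with $v$ a small multiple of $z\circ\pi$. We obtain a constant $E\ge1$ with
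$$E^k-\sigma_{i,k}\in Q_{O(k)}(\kappa).$$
The fixed polynomials $r_0:=\psi_\alpha^2(f-f\circ\pi)$ and $r_i:=\psi_\alpha^2(p_i\circ\pi-p_i)$ lie in $I(K(\kappa))$ by Lemma~\ref{pieces}. With $\eta:=(2E)^{-k}$, Theorem~\ref{null} gives $r_i+\eta\in Q_{O(k)}(\kappa)$ for $i=0,\ldots,e$. By \eqref{proj},
$$\psi_\alpha^2(f-t_k)+\eta+e2^{-k}=(r_0+\eta)+\sum_{i=1}^e\Big(\psi_\alpha^2\sigma_{i,k}p_i+\sigma_{i,k}(r_i+\eta)+\eta(E^k-\sigma_{i,k})\Big).$$
Every term on the right is in $Q_{O(k)}(\kappa)$, and \eqref{local} follows. $\hfill\Box$

\medskip
We apply two known results to the pieces. A polynomial is {\it SOS-convex} if its Hessian is $WW^\top$ for a polynomial matrix $W$.

\begin{Lemma}\label{exact}{\rm (Exact certificates)}

{\rm (i) (Helton--Nie \cite{HN})} An SOS-convex polynomial that vanishes at some point together with its gradient is SOS.

{\rm (ii) (Marshall \cite{Marshall}, \cite[Section~9.5]{Mbook})} Let $\varphi$ be nonnegative on the set defined by a finitely generated archimedean quadratic module in $\R[w]$. Suppose that for each zero $\bar w$ of $\varphi$ in this set there are affine generators $p_i$, $i\in I$, such that
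\begin{equation}\label{KKT}
p_i(\bar w)=0,\quad(\nabla p_i)_{i\in I}\mbox{ is linearly independent},\quad\nabla\varphi(\bar w)=\sum_{i\in I}\theta_i\nabla p_i,\quad\theta_i>0,
\end{equation}
and $\nabla^2\varphi(\bar w)$ is positive definite on $T_I:=\{\nabla p_i\mid i\in I\}^\perp$. Then $\varphi$ belongs to the module.
\end{Lemma}

In (ii), the set $I$ may be empty, and it need not contain all the active generators. We can now prove the main result.

\begin{Theorem}\label{main}{\bf (Geometric convergence of $({\rm D}_k)$)} Assume \eqref{H}, and let $\kappa\ge f^*$. There is $c>0$ such that
$$0\le f^*-\val_k(\kappa)\le e^{-ck}\quad\mbox{for all large }k$$
in each of the following cases:

{\rm (i)} $\kappa=f^*$;

{\rm (ii)} $f$ is SOS-convex;

{\rm (iii)} $\nabla^2f$ is positive definite at every global robust solution, as when $f$ is strongly convex;

{\rm (iv)} $\deg f\le d$ and $f\notin\mathcal N_d$. Here $\mathcal N_d$ is a Lebesgue null set in the space of polynomials of degree at most $d$, and it depends only on $d$ and the constraints of \eqref{RP}.
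\end{Theorem}
{\bf Proof.} Case (i) is Theorem~\ref{char}(iii). So let $\kappa>f^*$. It suffices to prove that $\varphi:=f-f^*\in Q^\alpha$ for every $\alpha$. Indeed, then $\rho_k(\kappa)=f^*$ for large $k$, and we conclude by Theorem~\ref{compare} and the monotonicity of $\val_k$ in $k$.

If $\varphi>0$ on $P_\alpha$, use Putinar's theorem. Otherwise, each zero $\bar w$ of $\varphi$ in $P_\alpha$ is a global robust solution and minimizes $f$ on the polyhedron $P_\alpha$. The Karush--Kuhn--Tucker conditions and Carath\'eodory's theorem give affine generators of $Q^\alpha$ that satisfy \eqref{KKT}.

\noindent[{\bf Cases (ii) and (iii)}] In case (ii), $\varphi-\sum\theta_ip_i$ is SOS by Lemma~\ref{exact}(i). In case (iii), Lemma~\ref{exact}(ii) applies directly.

\noindent[{\bf Case (iv)}] Let $\mathcal P$ be the finite set of all $\ell_i$ and $\Gamma_\alpha$. For each family $(p_i)_{i\in I}$ in $\mathcal P$ with linearly independent gradients, let $\mathcal A_I:=\{w\mid p_i(w)=0,\ i\in I\}$ and
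$$\Phi_I:\mathcal A_I\times\R^I\to\R^{m+n},\qquad\Phi_I(w,\theta):=\sum_{i\in I}\theta_i\nabla p_i-\nabla f(w).$$
The domain has dimension $m+n$. Let $\mathcal N_d$ consist of those $f$ for which, for some $I$, one of the following holds:
\begin{itemize}
\item[(a)] $0$ is a critical value of $\Phi_I$;
\item[(b)] $0\in\Phi_I\big((\mathcal A_I\cap\{p=0\})\times\R^I\big)$ for some $p\in\mathcal P$ that is not identically zero on $\mathcal A_I$.
\end{itemize}
The set $\mathcal N_d$ is semialgebraic. Replacing $f$ by $f+\nu^\top w$ replaces $\Phi_I$ by $\Phi_I-\nu$. By Sard's theorem for (a) and a dimension count for (b), $f+\nu^\top w\notin\mathcal N_d$ for almost every $\nu$. By Fubini's theorem, $\mathcal N_d$ is null.

Let $f\notin\mathcal N_d$, and take $\bar w,I,\theta$ as in \eqref{KKT}, so that $\Phi_I(\bar w,\theta)=0$. Since (b) fails, every constraint of $P_\alpha$ that is active at $\bar w$ vanishes on $\mathcal A_I$. So $\bar w$ is a local minimizer of $f$ on $\mathcal A_I$, and $\nabla^2f(\bar w)$ is positive semidefinite on $T_I$. Since (a) fails, this quadratic form is nondegenerate on $T_I$. Lemma~\ref{exact}(ii) now gives $\varphi\in Q^\alpha$. $\hfill\Box$

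\medskip
By Example~\ref{sharp}, the rate cannot be improved beyond the value of $c$ in any of the four cases. Case (i) can also be used when $f^*$ is unknown. Start with real numbers $a_0\le f^*\le b_0$. For instance, $b_0$ can be the value of $f$ at a feasible point and $a_0$ any finite relaxation value. Put $[a,b]:=[a_0,b_0]$ and repeat the following step $k$ times:
\begin{quote}
Let $\kappa:=(a+b)/2$. If $\val_k(\kappa)\ge\kappa$, set $a:=\kappa$. Otherwise set $b:=\kappa$.
\end{quote}
Let $\widehat{\val}_k$ be the final value of $a$.

\begin{Corollary}\label{bisect}{\bf (Geometric rate for every objective)} Under \eqref{H}, there is $c>0$ such that $0\le f^*-\widehat{\val}_k\le e^{-ck}$ for all large $k$.
\end{Corollary}
{\bf Proof.} If $\kappa>f^*$, then $\val_k(\kappa)\le f^*<\kappa$. So $a\le f^*$ throughout. If $\kappa\le f^*$, the identity $f^*-f=(\kappa-f)+(f^*-\kappa)$ shows that $Q_k(f^*)\subset Q_k(\kappa)$. Hence every $\kappa\le\val_k(f^*)$ passes the test, and $b\ge\val_k(f^*)$ throughout. It follows that
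$$f^*-\widehat{\val}_k\le f^*-\val_k(f^*)+2^{-k}(b_0-a_0).$$
Now apply Theorem~\ref{main}(i). $\hfill\Box$

\medskip
For a fixed instance, accuracy $\epsilon$ is therefore reached by $O(\log(1/\epsilon))$ semidefinite programs whose size is polynomial in $\log(1/\epsilon)$. The last example shows that some objectives must be excluded from Theorem~\ref{main} when $\kappa>f^*$. The use of Markov's inequality follows Stengle \cite{Stengle96} and Baldi and Slot \cite{BS}. The same exponent is announced for the hypercube in \cite{BGH}.

\begin{Example}\label{slow}{\bf (The role of the parameter $\kappa$)} Let the leader choose $x\in[0,1]^2$, and let the follower minimize $z$ subject to $-z\le1+u$ for all $u\in[-1,1]$. Then $S=[0,1]^2\times\{0\}$. Take $f:=x_1x_2+x_1^4+x_2^4+y^2$, so that \eqref{H} holds and $f^*=0$. We show that for each $\kappa>0$ there is $c>0$ with $\val_k(\kappa)\le-ck^{-4}$ for large $k$.

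Otherwise, $f+\epsilon_k\in Q_k(\kappa)$ and $k^4\epsilon_k\to0$ along a subsequence. Set $y=0$ and $\mu=(1,1,-1)/\sqrt3$, and choose $a\in(0,1)$ with $f<\kappa$ on $[-a,a]^2$. We obtain
$$f+\epsilon_k=\sigma_0+x_1\sigma_1+x_2\sigma_2,$$
with summands of degree at most $k$ and with $\sigma_i\ge0$ on $[-a,a]^2$.

Let $T_k$ be the Chebyshev polynomial and put $\phi_k(t):=a\big(1-T_k(1-2t/a)\big)/(2k^2t)$. This is a polynomial with $\phi_k(0)=1$ and $0\le\phi_k(t)\le\min\{1,a/(k^2t)\}$ on $(0,a]$. Multiply the identity by $k^4\Psi_k$, where $\Psi_k:=\phi_k(x_1)^2\phi_k(x_2)^2$. The left side becomes uniformly bounded on $[0,a]^2$. Hence so do the three nonnegative terms on the right.

These terms and $\Psi_k$ have degree at most $5k$. In the variables $X:=k^2x$, Markov's inequality bounds their derivatives of order $i$ at $0$ by $C^{i+1}$, with $C$ independent of $k$. A subsequence therefore converges locally uniformly on $\mathbb C^2$ to an identity of entire functions
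$$\Psi X_1X_2=\tau_0+X_1\tau_1+X_2\tau_2,\qquad\Psi(0)=1,\qquad\tau_i\ge0\mbox{ on }\R^2.$$
Restricting to the positive half-axes shows that $\tau_0$ vanishes on both of them and that $\tau_1(0)=\tau_2(0)=0$. By nonnegativity, $\nabla^2\tau_0(0)=0$ and $\nabla\tau_1(0)=\nabla\tau_2(0)=0$. So the right side has no $X_1X_2$ term, a contradiction.
\end{Example}

\begin{Remark} Theorem~\ref{compare} transfers any polynomial rate for the pieces to $({\rm D}_k)$. For instance, \cite[Theorem~2.19]{BGH} announces the rate $O(k^{-4})$ for archimedean systems whose active gradients are linearly independent at every feasible point. Suppose that the nonempty $P_\alpha$ are simple polytopes. Their facet inequalities and the equations of their affine hulls lie in $Q^\alpha$ by Farkas' lemma, and form such systems. That result then gives $f^*-\val_k(\kappa)=O(k^{-4})$ for every coercive $f$, which matches Example~\ref{slow}. We do not use it elsewhere.
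\end{Remark}

\section{Appendix: Spectrahedral Uncertainty \& No Regularity}

Now let $f$ be any polynomial. Let each $\widetilde U_i$ and $\widehat U_j$ be an affine image of a nonempty spectrahedron $\{u\mid A^0+\sum u^iA^i\succeq0\}$. This includes the balls of \cite[Section~5]{CJ}, where only feasibility is characterized, under a closed cone condition. We assume nothing else, so $f^*=\inf_Sf$ may be unattained or infinite.

We first describe $S$ exactly. Restrict each pencil to the affine hull of its spectrahedron, and compress it to its range at a relative interior point. It is then strictly feasible. By semidefinite duality, $\beta_0+\sum u^i\beta_i\ge0$ holds on the spectrahedron if and only if some $Z\succeq0$ satisfies $\langle A^0,Z\rangle\le\beta_0$ and $\langle A^i,Z\rangle=\beta_i$ for $i\ge1$. So the upper-level constraints become a linear matrix inequality with auxiliary variables. Likewise, the follower's problem becomes
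$$\max\Big\{\hat c^\top\hat z\ \Big|\ \sum_{i=1}^R\hat z_iB_i\preceq B_0(x)\Big\},\qquad\hat z=(z,Z_1,\ldots,Z_q)\in\R^R,\quad\hat c=(-d_0,0),$$
with $B_0$ affine in $x$. Ramana's duality theorem \cite{Ramana} needs no constraint qualification. It shows that a feasible $\hat z$ is optimal if and only if there are symmetric matrices $U\succeq0,U_1,\ldots,U_R$ and square matrices $W_0=0,W_1,\ldots,W_R$ such that
\begin{gather*}
\langle B_i,U+W_R\rangle=\hat c_i\quad(1\le i\le R),\qquad\langle B_0,U+W_R\rangle=\hat c^\top\hat z,\\
\langle B_i,U_j+W_{j-1}\rangle=0,\qquad\begin{pmatrix}I&W_j^\top\\W_j&U_j\end{pmatrix}\succeq0\qquad(0\le i\le R,\ 1\le j\le R).
\end{gather*}
Collect $(x,y)$ and all auxiliary variables in a vector $\omega$. Then $S$ is the projection of a set
$$\Omega=\{\omega\mid G(\omega)\succeq0,\ h_j(\omega)=0\ \forall j\},$$
where $G$ is affine and $\deg h_j\le2$. The size of this description is polynomial in the dimensions of the data.

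Next we homogenize, as in \cite{HNY}. Fix an even $d\ge\deg f$, and put
$$\widetilde G:=\omega_0G(\omega/\omega_0),\qquad\tilde h_j:=\omega_0^2h_j(\omega/\omega_0),\qquad F_\kappa:=\omega_0^d\big(f(x/\omega_0,y/\omega_0)-\kappa\big).$$
Let $\widetilde Q_k(\kappa)$ be the cone of polynomials
$$\sigma_0+\sigma_1\omega_0+\sum_iv_i^\top\widetilde Gv_i-\zeta F_\kappa+\sum_j\xi_j\tilde h_j+\xi_0(1-\omega_0^2-\|\omega\|^2).$$
Here $\sigma_0,\sigma_1,\zeta$ are SOS of degrees at most $k$, $k-1$, $k-d$, the $v_i$ are polynomial vectors of degree at most $(k-1)/2$, and $\deg\xi_j\le k-2$. Membership in this cone is a semidefinite feasibility problem. Since $-F_\kappa=-F_{\kappa'}+(\kappa-\kappa')\omega_0^d$,
\begin{equation}\label{mono}
\widetilde Q_k(\kappa)\subset\widetilde Q_k(\kappa')\quad\mbox{for }\kappa'\le\kappa.
\end{equation}
So the following number can be found by bisection:
$$\tilde v_k:=\sup\big\{\kappa\mid\tfrac1k-\omega_0^{d+2}\in\widetilde Q_k(\kappa)\big\}.$$

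\begin{Theorem}\label{general}{\bf (Certificates and optimal values without regularity)}

{\rm (i)} A real number $\kappa$ satisfies $\kappa\le f^*$ if and only if $\omega_0^2F_\kappa+2^{-k}\in\widetilde Q_{O(k)}(\kappa)$. With $\kappa=f(\bar x,\bar y)$, this characterizes the global robust solutions among the points $(\bar x,\bar y)\in S$.

{\rm (ii)} We have $\tilde v_k\to f^*$ in $[-\infty,+\infty]$. If a global robust solution exists, then there is $c>0$ with $0\le f^*-\tilde v_k\le e^{-ck}$ for all large $k$.
\end{Theorem}
{\bf Proof.} [{\bf Reduction to scalar constraints}] For every symmetric polynomial matrix $H$ there are finitely many polynomial vectors $v$ such that, at each point, $H\succeq0$ if and only if all $v^\top Hv\ge0$. This is Schm\"udgen's diagonalization \cite{Sch}, and it follows by induction on the size of $H$. For each vector $e$ of the form $e_i$ or $e_i+e_j$, complete $e$ to a constant basis $e,b_2,b_3,\ldots$, and let $V_e$ have the columns $(e^\top He)b_i-(e^\top Hb_i)e$. Take the vectors $e$ and $V_ev'$, where $v'$ runs through the vectors for $V_e^\top HV_e$. If all $e^\top He$ vanish at a point, then $H=0$ there. If some $e^\top He>0$, the columns of $V_e$ span the $H$-orthogonal complement of $e$. This proves the assertion.

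Applying it to $\widetilde G$ gives a finitely generated archimedean submodule of $\bigcup_k\widetilde Q_k(\kappa)$ that defines the same subset $\widetilde K(\kappa)$ of the unit sphere. So Theorem~\ref{null} holds for the cones $\widetilde Q_k(\kappa)$.

\noindent[{\bf Proof of (i)}] The points of $\widetilde K(\kappa)$ with $\omega_0>0$ are exactly the normalized vectors $(1,\omega)$ with $\omega\in\Omega$ and $f\le\kappa$. If $\kappa\le f^*$, then $\omega_0^2F_\kappa$ vanishes on $\widetilde K(\kappa)$, and Theorem~\ref{null} applies. If $\kappa>f^*$, it is negative at some point of $\widetilde K(\kappa)$, and the membership fails for large $k$.

\noindent[{\bf Proof of (ii)}] Let $t\le f^*$ be real. By (i), there is $c'>0$ with $\omega_0^2F_t+e^{-c'k}\in\widetilde Q_k(t)$ for large $k$. Put $\kappa:=t-ke^{-c'k}$, use \eqref{mono}, and add $-\omega_0^2F_\kappa$. This gives $e^{-c'k}(1-k\omega_0^{d+2})\in\widetilde Q_k(\kappa)$. Hence
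$$\tilde v_k\ge t-ke^{-c'k}\quad\mbox{for large }k.$$
Conversely, let $(x,y)\in S$. Lift it to $\Omega$ and then to the sphere, where $\omega_0>0$. The lifted point belongs to $\widetilde K(\kappa)$ for every $\kappa\ge f(x,y)$. Hence $\tilde v_k\le f(x,y)$ as soon as $1/k<\omega_0^{d+2}$. These two bounds give convergence. Taking $t=f^*$ and a global robust solution $(x,y)$ gives the rate. $\hfill\Box$

\end{document}
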